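# What More Local Updates Do to the Fixed Point: Any Loss Curve Is Possible

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When data is spread over many devices and communication is expensive, it is natural to let each device work alone for a while. **Local SGD**, or Federated Averaging [1], does this: every machine takes $K$ gradient steps, and the resulting models are averaged. The choice of $K$ affects both how fast the algorithm converges and where it converges to.

For quadratic objectives this fixed point has a closed form. Patel [2, Chapter 4] uses it to bound the distance to the optimum by $2\tau\zeta_\star/\mu$. Here $\tau$ is the gap between the machines' Hessians, $\zeta_\star$ is the gap between their optima, and $\mu$ is the strong convexity. That work interprets $K$ as the strength of an implicit regularizer, and leaves open what happens beyond quadratics [2, Section 4.3.1].

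We determine how much of this picture extends to smooth convex objectives. We fix one problem and one step-size $\eta$, and study the **loss curve**: the sub-optimality of the fixed point as a function of $K$.

### 1.1 Contributions of this Paper

Below, $H$ is the smoothness constant and $\kappa=H/\mu$.

- **Any loss curve is possible, even with identical Hessians.** With two machines in five dimensions and $\tau=0$, we prescribe the limiting loss for all $K\gtrsim1/(\eta H)$ at once, within a range of order $\eta H^2\zeta_\star^2$. This range is optimal for every step-size. We also prescribe the set of $K$ for which the iterates escape to infinity.

- **A tight $\kappa^{1/3}$ law under strong convexity.** For $K\ge1/(\eta H)$ the loss curve never exceeds $H\zeta_\star^2$, but its worst-case total variation is $\Theta(\kappa^{1/3}H\zeta_\star^2)$.

- **A quantity that local updates always improve.** On every convex problem, the machines' average loss after their local steps from the fixed point is non-increasing in $K$. This law yields our matching upper bounds.

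- **The min-max cost of tuning $K$.** With $\eta\asymp1/H$, finding a nearly best $K\in[N,2N]$ to accuracy $\varepsilon H\zeta_\star^2$ takes $\Theta(\min\{N,\sqrt{\kappa/N}/\varepsilon\})$ runs. For quadratics, $O(1/\varepsilon)$ runs suffice.

| Objectives | Worst-case variation of the loss over $K\in[N,2N]$ |
|---|---|
| Quadratic, $\tau=0$ [2] | $0$ |
| Quadratic, any $\tau$ (Proposition 1) | $O(1)$ |
| Strongly convex (Theorems 2 and 4) | $\Theta(\min\{\eta HN,\ (\eta\mu N)^{-1/2}\})$ |
| Convex (Theorems 1 and 4) | $\Theta(\eta HN)$ |

*Table 1: Entries are in units of $H\zeta_\star^2$, for $4/(\eta H)\le N\le1/(32\eta\mu)$. In the last two rows, the lower bounds have $\tau=0$ and the upper bounds allow any $\tau$.*

### 1.2 Outline and Relevant References

Section 2 gives the setting and the quadratic baseline. Fixed points of local methods were studied in [3, 4], and their description through a quadratic surrogate appears in [2, 5, 6]. Wang [7] bounds the error that a shared spectral filter must incur to reach a given condition number. Beyond quadratics, Charles and Rush [8] showed that the averaged update need not be a gradient, and Mangold et al. [9] expanded the bias to first order in the step-size.

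Section 3 presents our constructions. The lower bounds in [6, 10, 11, 12] show that the error is large once $K$ has been fixed, and non-quadratic bias already drives those in [10, 11]. To our knowledge, no earlier result determines how the errors for different $K$ on one convex problem can be related. Our statements are modeled on the "any curve" theorems for GMRES [13] and for generalization error [14]. One step of the proof uses smooth convex interpolation [15, 16].

Section 4 gives the upper bounds. Our monotonicity law is consistent with the experiments of Jiang et al. [17], in which more local training improved personalized accuracy. The longer proofs are in the appendices.

## 2 Formal Setting and Some Preliminary Observations

There are $M$ machines with objectives $F_m:\mathbb R^d\to\mathbb R$. We write $\mathbb E_m$ for the average over machines. The goal is to minimize $F=\mathbb E_mF_m$.

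**Assumption 1 (Regularity).** Each $F_m$ is $H$-smooth and $\mu$-strongly convex, where $\mu=0$ is allowed. The function $F$ attains its minimum $F^\star$.

**Assumption 2 (Nearby Optima).** There are minimizers $x_m^\star$ of $F_m$ with $\frac1{M^2}\sum_{m,n}\|x_m^\star-x_n^\star\|^2\le\zeta_\star^2$.

When minimizers are unique, Assumption 2 follows from the corresponding assumption in [2]. We say that $\tau=0$ if every difference $F_m-F_n$ is linear.

As in [2], fixed points are defined using exact gradients. Fix $0<\eta\le1/H$ and let $T_m(x)=x-\eta\nabla F_m(x)$. One communication round is the map
$$x\mapsto\mathbb E_mT_m^K(x).$$
An outer step-size does not change its fixed points. For a fixed point $x_K$, define
$$\ell_K=F(x_K)-F^\star,\qquad \Psi_K=\mathbb E_m\big[F_m(T_m^Kx_K)-F_m(x_m^\star)\big],\qquad \mathcal V_N=\sum_{K=N}^{2N-1}|\ell_{K+1}-\ell_K|.$$
We call $(\ell_K)$ the *loss curve* and $\Psi_K$ the *personalized loss*.

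Each $T_m$ is $(1-\eta\mu)$-Lipschitz, so $x_K$ exists and is unique when $\mu>0$. In general the round map is *averaged*, meaning that it is a strict convex combination of the identity and a non-expansive map. The iterates of an averaged map on $\mathbb R^d$ converge to a fixed point if one exists, and otherwise their norms tend to infinity [18, 19].

**Lemma 1.** *Under Assumptions 1 and 2, subtract constants so that $\min F_m=0$. Every fixed point satisfies*
$$\sum_{k=0}^{K-1}\mathbb E_mF_m(T_m^kx_K)\le\frac{\zeta_\star^2}{4\eta},\qquad \Psi_K\le\frac{\zeta_\star^2}{4\eta K}e^{-\eta\mu K/2}.$$
*If $K\ge1/(\eta H)$, then also $\ell_K\le F(x_K)\le H\zeta_\star^2$ and $\mathbb E_m\|\nabla F_m(x_K)\|^2\le2H^2\zeta_\star^2$.*

The closed form in [2] makes quadratic loss curves regular at every condition number.

**Proposition 1 (Quadratics).** *For quadratics satisfying Assumptions 1 and 2, fixed points exist for every $K$. For all integers $1/(\eta H)\le K_1<K_2<\cdots$,*
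$$|\ell_{K_2}-\ell_{K_1}|\le\sqrt2\,H\zeta_\star^2\,\frac{K_2-K_1}{K_1},\qquad\sum_i(\ell_{K_{i+1}}-\ell_{K_i})^2\le2H^2\zeta_\star^4.$$

So a quadratic loss curve is Lipschitz in $\log K$, and makes only $O(1)$ swings of order $H\zeta_\star^2$. Both results are proved in Appendix A.

## 3 Lower Bounds: Prescribing the Loss Curve

### 3.1 Convex Setting

**Theorem 1 (Any Loss Curve).** *There is a numerical constant $c_1>0$ with the following property. Let $H,\zeta_\star>0$, $0<\eta\le1/H$ and $K_{\min}=2\lceil1/(2\eta H)\rceil$. Take any set $\mathcal D$ of integers at least $K_{\min}$, and any sequence $(\hat\ell_K)_{K\ge K_{\min}}$ with*
$$0<\inf_K\hat\ell_K\le\sup_K\hat\ell_K\le c_1\,\eta H^2\zeta_\star^2.$$
*There is an instance with $M=2$, $d=5$ and $\tau=0$, satisfying Assumptions 1 and 2 with $\mu=0$, such that for every $K\ge K_{\min}$ and every initialization:*

1. *if $K\notin\mathcal D$, the iterates converge to a point of sub-optimality exactly $\hat\ell_K$;*
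2. *if $K\in\mathcal D$, there is no fixed point and the norms of the iterates tend to infinity.*

**Remark 1 (Large Step-sizes).** For $\eta\ge1/(2H)$ the theorem covers every $K\ge2$, and its range matches Lemma 1 up to a constant. For example, on a single problem the limit can be arbitrarily close to optimal whenever $K$ is prime, and have loss of the worst possible order whenever $K$ is composite.

The construction rests on the following example. Let $F$ be even in a coordinate $z$, and give the machines $F-z$ and $F+z$. Starting from $z=0$, they move as mirror images and sample $F$ only at isolated values $\pm z_0,\pm z_1,\dots$

In a second coordinate $a$, a convex function can have slope $q$ at $z_0$, slope $-q$ at $z_1$, and slope zero afterwards. The curvature needed for this lies between the samples. The two pushes on $a$ cancel, so a whole segment is fixed, although the loss changes along it at rate $q$.

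We then add a *pointer*: a coordinate whose fixed value depends on $K$. Each $K$ now has its own local trajectory. Changing $F$ near that trajectory selects a point of the segment for that $K$ alone.

### 3.2 Strongly Convex Setting

Theorem 1 uses a flat direction. The next result shows that the phenomenon persists with unique fixed points and bounded third derivatives.

**Theorem 2.** *Let $\mu>0$ and $\eta\le1/H$. Take integers $N,n$ with $4/(\eta H)\le N\le1/(32\eta\mu)$ and $1\le n\le N$. Put $K_j=N+j\lfloor N/n\rfloor$ for $0\le j\le n$, and*
$$\Delta=c_2H\zeta_\star^2\min\Big\{\eta H,\ \frac1{n\sqrt{\eta\mu N}}\Big\},$$
*where $c_2>0$ is a numerical constant. There are reference values $\ell_0^\circ,\dots,\ell_n^\circ$ such that, for all $e_0,\dots,e_n\in[-\Delta,\Delta]$, some instance satisfying Assumptions 1 and 2 has*
$$\ell_{K_j}=\ell_j^\circ+e_j\qquad\text{for every }j.$$
*The instance has $M=2$, $d=5$ and $\tau=0$. It is infinitely differentiable, and its Hessian is $O(1/(\eta\zeta_\star))$-Lipschitz. If $\eta\ge1/(2H)$, the reference values can be taken equal.*

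**Remark 2 (Implicit Regularization).** Suppose that $x_K$ minimized $F+\lambda_K\Omega$ for some function $\Omega$ and increasing weights $\lambda_K\ge0$. Then $\ell_K$ would be non-decreasing. Theorem 2 rules this out even approximately, and even if $\Omega$ may depend on the instance. For $\eta\ge1/(2H)$, the loss can fall and rise by order $H\zeta_\star^2$ a total of $\Omega(\kappa^{1/3})$ times.

Both theorems are proved in Appendix B.

## 4 Matching Upper Bounds

### 4.1 The Personalized Loss Is Monotone

Two consecutive fixed points can be compared without a closed form or a surrogate objective.

**Theorem 3 (Monotonicity).** *Under Assumptions 1 and 2, let $x_K$ and $x_{K+1}$ be any fixed points, and put*
$$\mathcal E_K=\|x_{K+1}-x_K\|^2-\mathbb E_m\|T_m^Kx_{K+1}-T_m^Kx_K\|^2.$$
*Then*
$$2\eta(\Psi_K-\Psi_{K+1})\ \ge\ \mathcal E_K\ \ge\ \big(1-(1-\eta\mu)^{2K}\big)\|x_{K+1}-x_K\|^2\ \ge\ 0.$$

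*Proof.* Convexity and the descent lemma give, for all $u$ and $v$,
$$2\eta\big(F_m(u)-F_m(T_mv)\big)\ge\|T_mv-u\|^2-\|v-u\|^2.$$
Apply this with $u_m=T_m^Kx_K$ and $v_m=T_m^Kx_{K+1}$, and average over $m$. The left side becomes $2\eta(\Psi_K-\Psi_{K+1})$. The two fixed-point equations give $\mathbb E_m[T_mv_m-u_m]=x_{K+1}-x_K$. By Jensen's inequality, the right side is therefore at least $\mathcal E_K$. The second inequality holds because $T_m$ is $(1-\eta\mu)$-Lipschitz. ∎

Every movement of the fixed point thus uses up personalized loss, and Lemma 1 bounds how much is available.

**Theorem 4.** *Under Assumptions 1 and 2, suppose that fixed points exist for all $K\in[N,2N]$. If $\mu>0$, then*
$$\sum_{K=N}^{2N-1}\|x_{K+1}-x_K\|\le\frac{\zeta_\star}{\sqrt{2\eta\mu N}}.$$
*If $N\ge1/(\eta H)$, then for every $\mu\ge0$,*
$$\mathcal V_N\le H\zeta_\star^2\min\big\{2\eta HN+4,\ (\eta\mu N)^{-1/2}\big\}.$$

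**Remark 3 (Tightness of Theorem 1).** A curve that alternates between two values at distance $g$ has $\mathcal V_N=Ng$. Letting $N\to\infty$ gives $g\le2\eta H^2\zeta_\star^2$, so the range in Theorem 1 is optimal. Exact zeros cannot be prescribed freely either. If $\ell_K=0$, then (A.1) below gives $\mathcal E_K\ge\eta\ell_{K+1}$, and hence $\ell_{K+1}\le\zeta_\star^2/(2\eta K)$.

**Corollary 1 (The $\kappa^{1/3}$ Law).** *For every $\kappa\ge512$ and every $\eta\le1/H$,*
$$\sup\sum_{K\ge1/(\eta H)}|\ell_{K+1}-\ell_K|=\Theta\big(\kappa^{1/3}H\zeta_\star^2\big),$$
*where the supremum is over instances satisfying Assumptions 1 and 2. The same holds with the restriction $\tau=0$.*

### 4.2 The Cost of Tuning the Number of Local Updates

Suppose that system constraints restrict $K$ to $[N,2N]$. A *run* at such a $K$ reveals $x_K$, each machine's local iterates from $x_K$, and its values and gradients at those iterates. A tuning procedure knows the problem parameters and chooses runs adaptively, possibly at random. With probability at least $2/3$, it must return $\hat K\in[N,2N]$ with
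$$\ell_{\hat K}\le\min_{N\le K\le2N}\ell_K+\varepsilon H\zeta_\star^2.$$

**Corollary 2.** *Let $1/(2H)\le\eta\le1/H$, $8\le N\le\kappa/32$ and $0<\varepsilon\le c_2/4$. Under Assumptions 1 and 2, the min-max number of runs is*
$$\Theta\big(\min\{N,\ \varepsilon^{-1}\sqrt{\kappa/N}\}\big).$$

In particular, when $N\lesssim(\kappa/\varepsilon^2)^{1/3}$, exhaustive search is optimal up to a constant. For quadratics, Proposition 1 shows that a grid of $O(1/\varepsilon)$ values suffices. Theorem 4 and both corollaries are proved in Appendix C.

## 5 Conclusion

For quadratics, identical Hessians make the fixed point optimal, and the loss changes slowly with $K$. Neither property extends to smooth convex objectives. The personalized loss remains monotone, and the bounds this implies on the variation of the global loss are attained up to constants.

**Outlook and Open Problems.** Our examples are worst-case instances built for a given step-size, and their numerical constants are small. We have not determined the variation when the Hessian's Lipschitz constant is much smaller than $1/(\eta\zeta_\star)$. It also remains open how much gradient noise smooths the loss curve, and whether Theorem 3 has an analogue for stationary distributions.

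## Appendix A: Additional Details for Section 2

Let $f$ be convex and $H$-smooth, with minimum value zero at $x^\star$. Let $Tx=x-\eta\nabla f(x)$ with $\eta\le1/H$. We use the inequality
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2H}\|\nabla f(y)-\nabla f(x)\|^2\tag{A.0}$$
and its standard consequences
$$\|x-y\|^2-\|Tx-Ty\|^2\ge\eta\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac\eta H\|\nabla f(x)-\nabla f(y)\|^2,\tag{A.1}$$
$$2\eta f(x)\le\|x-x^\star\|^2-\|Tx-x^\star\|^2,\tag{A.2}$$
$$\eta\|\nabla f(Tx)\|^2\le f(x)-f(Tx)\le\eta\|\nabla f(x)\|^2\le2\eta Hf(x).\tag{A.3}$$
By (A.3), gradient norms do not increase along local steps. Put $\bar x^\star=\mathbb E_mx_m^\star$. Assumption 2 says that $\mathbb E_m\|x_m^\star-\bar x^\star\|^2\le\zeta_\star^2/2$.

### A.1 Proof of Lemma 1

Let $f_k=\mathbb E_mF_m(T_m^kx_K)$. Summing (A.2) gives
$$2\eta\sum_{k<K}f_k\le\mathbb E_m\|x_K-x_m^\star\|^2-\mathbb E_m\|T_m^Kx_K-x_m^\star\|^2.$$
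The first term is at most $\|x_K-\bar x^\star\|^2+\zeta_\star^2/2$. By Jensen's inequality and the fixed-point equation, the second is at least $\|x_K-\bar x^\star\|^2$. This proves the first bound.

Gradient descent satisfies $f_{k+1}\le(1-\eta\mu)f_k$. The A.M.-G.M. inequality then gives $\sum_{k<K}f_k\ge Ke^{\eta\mu K/2}f_K$, which proves the second bound.

Finally, (A.3) gives $f_k\ge\max\{1-2\eta Hk,0\}f_0$. For $K\ge1/(\eta H)$, comparison with an integral yields $\sum_{k<K}f_k\ge f_0/(4\eta H)$. Hence $f_0\le H\zeta_\star^2$, and the gradient bound follows from (A.3). ∎

### A.2 Proof of Proposition 1

Let $A_m$ be the Hessians and $A=\mathbb E_mA_m$. Put $C_m(K)=I-(I-\eta A_m)^K$ and $C(K)=\mathbb E_mC_m(K)$. As in [2], the fixed points are the minimizers of
$$\Phi_K(x)=\mathbb E_m\|x-x_m^\star\|_{C_m(K)}^2.$$
They exist because $\Phi_K$ is a non-negative quadratic. Also $\Phi_K(x_K)\le\Phi_K(\bar x^\star)\le\zeta_\star^2/2$.

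Let $1/(\eta H)\le J<K$ and $w=x_K-x_J$. Concavity in the eigenvalue and in the exponent gives
$$C(J)\succeq\frac A{2H},\qquad0\preceq C_m(K)-C_m(J)\preceq\frac{K-J}JC_m(J).$$
For any minimizer $x^\star$ of $F$ we have $\sqrt{2\ell_K}=\|x_K-x^\star\|_A$. Lemma 1 therefore yields
$$|\ell_K-\ell_J|\le2\sqrt H\zeta_\star\,\big|\sqrt{\ell_K}-\sqrt{\ell_J}\big|\le2H\zeta_\star\|w\|_{C(J)}.$$
The two stationarity conditions and the Cauchy–Schwarz inequality give
$$\|w\|_{C(J)}^2=-\mathbb E_m\langle w,(C_m(K)-C_m(J))(x_K-x_m^\star)\rangle\le\frac{K-J}J\|w\|_{C(J)}\frac{\zeta_\star}{\sqrt2}.$$
This proves the first claim. For the second, note that
$$\|w\|_{C(J)}^2=\Phi_J(x_K)-\Phi_J(x_J)\le\Phi_K(x_K)-\Phi_J(x_J),$$
and telescope. ∎

## Appendix B: Additional Details for Section 3

### B.1 Normalization

Let $L=\lceil1/(2\eta H)\rceil$, so that $1/(2L)\le\eta H\le1/L$. We build $1/(2L)$-smooth instances for step-size one, with minimizers at distance at most $23L$.

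Replacing each $F_m(x)$ by $t^2F_m(x/t)/\eta$, where $t=\zeta_\star/(23L)$, gives an $H$-smooth instance that satisfies Assumption 2. With step-size $\eta$, it has the same dynamics up to scaling. Hessians are multiplied by $1/\eta$, third derivatives by $1/(\eta t)$, and losses by
$$t^2/\eta\ge\eta H^2\zeta_\star^2/529.\tag{B.1}$$

Fix a convex $C^\infty$ function $\varphi$ with $\varphi(s)=\max\{s,0\}$ for $|s|\ge1/16$. Fix a numerical constant $0<b\le1/64$ with $b\max\varphi''\le1/64$. Put
$$\lambda=\frac1{8L},\qquad z_\star=\frac{1-2b}\lambda.$$
We call a function of two variables *admissible* if it is $C^\infty$, convex, non-negative, even in its first variable and $\lambda$-smooth, with third derivatives $O(1/L)$.

### B.2 Two Building Blocks

The first block has a sloped loss but exerts no net push over a round.

**Lemma 2 (Slope).** *Let $0\le\nu\le\lambda$, $r=1-\nu$ and $0<\delta\le1$. There is a function*
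$$U(z,a)=\tfrac\lambda2z^2+\tfrac\nu2a^2+qa+U_0(z,a),$$
*with $q\in[b\delta/2,b\delta]$ and $U_0$ admissible, and there are sequences $z_k,\bar a_k$ such that:*

1. *$z_0=0$, $z_1=1$, and $z_k$ increases to $z_\star$, with increments in $[1/2,1]$ for $k<2L$.*
2. *$|\bar a_k|\le2L$, and $\bar a_k=0$ for $k=0$ and for $k\ge2L$.*
3. *If $\delta|a|\le1/8$, then $U_0$ vanishes near $(0,a)$, and a gradient step on $U-z$ maps $(z_k,\bar a_k+a)$ to $(z_{k+1},\bar a_{k+1}+ra)$.*
4. *The point $(z_\star,0)$ minimizes $U-z$.*

*Proof.* Define $z_0=0$ and
$$z_{k+1}=z_k+1-\lambda z_k-\tfrac bL\min\{k,2L\}.$$
For $k\le2L$ we have $0\le z_k\le k$, so the increment lies in $[3/4-2b,1]$. Afterwards the recursion contracts monotonically to $z_\star\ge2L$. This proves item 1. Put $m_j=(z_j+z_{j+1})/2$.

For $0\le j<2L$, let $\Sigma_j=\sum_{k=0}^jr^{-k}$, and set $\gamma=\sum_{j<L}\Sigma_j\big/\sum_{j\ge L}\Sigma_j$. Since $\Sigma_{j+L}\ge2\Sigma_j$ for $j<L$, we have $\gamma\le1/2$. Define
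$$\delta_j=\begin{cases}-\delta,&0\le j<L,\\ \gamma\delta,&L\le j<2L,\end{cases}\qquad q_k=-\frac bL\sum_{k\le j<2L}\delta_j,\qquad q=q_0=b\delta(1-\gamma).$$
Then $|q_k|\le b$, $q_k=0$ for $k\ge2L$, and $\sum_kr^{-k}q_k=-\frac bL\sum_j\delta_j\Sigma_j=0$.

Let $\bar a_0=0$ and $\bar a_{k+1}=r\bar a_k-q_k$. The last identity gives $\bar a_{2L}=0$. Also $|\bar a_k|\le2Lb$ and $|\bar a_{k+1}-\bar a_k|\le2b$. This proves item 2. Now set
$$U_0(z,a)=\frac bL\sum_{j<2L}\sum_\pm\varphi\big(\pm z-m_j+\delta_j(a-\bar a_j)\big).$$

Group the terms into four families, according to the sign and to whether $j<L$. Within a family the arguments differ by at least $1/2-2b>1/8$, so at most one term has $\varphi''\ne0$. Thus $\|\nabla^2U_0\|\le8b\max\varphi''/L\le\lambda$, and $U_0$ is admissible.

Consider the point $(z_k,\bar a_k+a)$ with $\delta|a|\le1/8$. For a given $j$, let $D=\max\{1,|\min\{k,2L\}-j|\}$. Then
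$$|\pm z_k-m_j|\ge D/4,\qquad|\delta_j(\bar a_k+a-\bar a_j)|\le1/8+2bD<3D/16.$$
So the terms with sign $+$ and $j<k$ are affine near this point, and all other terms vanish near it. The gradient of $U$ there is
$$\big(\lambda z_k+\tfrac bL\min\{k,2L\},\ \ \nu(\bar a_k+a)+q_k\big).$$
This proves item 3. Taking $a=0$ and $k\to\infty$ proves item 4. ∎

The second block records $K$ in the position of its fixed point.

**Lemma 3 (Pointer).** *Let $N\ge2L$, $0<\nu\le1/(16N)$, $r=1-\nu$, $0<\omega\le1$ and $Y=b\omega L/\sqrt{\nu N}$. There is a function*
$$V(v,y)=\tfrac\lambda2v^2+\tfrac\nu2y^2+V_0(v,y),$$
*with $V_0$ admissible, such that $(z_\star,0)$ minimizes $V-v$. There are distinct numbers $y(K)\in(0,4Y]$ for $K\ge N$, tending to zero, with the following properties. Put $\xi(K)=r^{-K}y(K)$.*

1. *$V_0$ vanishes near $(0,y(K))$. Gradient descent on $V-v$ from this point stays in a bounded set independent of $K$. It satisfies $y_k=r^k\xi(K)$ for $k\ge2L$, and in particular $y_K=y(K)$.*
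2. *For $J,K\in[N,2N]$, we have $\xi(K)\le5Y$ and $|\xi(K)-\xi(J)|\ge Y|K-J|/(200N)$.*

*Proof.* Let $p=\omega\sqrt{\nu N}\le1$ and
$$V_0(v,y)=bL\sum_\pm\Big[\varphi\Big(\frac{\pm v-py}L-\frac12\Big)+\varphi\Big(\frac{\pm v+py}L-\frac54\Big)\Big].$$
Its Hessian has norm at most $8b\max\varphi''/L\le\lambda$, and it is admissible.

*Dynamics.* Suppose that $v\ge0$ and $0\le py\le L/8$. The terms with sign $-$ then vanish. Let $\sigma_1,\sigma_2$ be the values of $\varphi'$ in the other two terms. A gradient step on $V-v$ is
$$v^+=v+1-\lambda v-b(\sigma_1+\sigma_2),\qquad y^+=ry+bp(\sigma_1-\sigma_2).$$
Here $\sigma_1=0$ for $v\le L/4$ and $\sigma_1=1$ for $v\ge3L/4$. Likewise $\sigma_2=0$ for $v\le L$ and $\sigma_2=1$ for $v\ge11L/8$. In particular $\sigma_1\ge\sigma_2$, and $(z_\star,0)$ is stationary.

Start from $v_0=0$ and $y_0\in I=[0,L/(16p)]$. During the first $2L$ steps, $0\le py_k\le L/16+2bL\le L/8$, and the increments of $v$ lie in $[0.7,1]$. Thus $v_k\ge11L/8$ for all $k\ge2L$, and for these $k$,
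$$y_k=r^k\big(y_0+P(y_0)\big),\qquad P(y_0):=bp\sum_{i<2L}r^{-i-1}(\sigma_{1,i}-\sigma_{2,i}).$$
The interval $[3L/4,L]$ contains at least $\lfloor L/4\rfloor$ of the $v_k$. It also contains $v_L$, because the first $L$ increments are at least $7/8-2b$. So it contains at least $L/8$ of them. As $r^{-2L}\le2$, we obtain
$$bpL/8\le P(y_0)\le4bpL.$$

*Lipschitz bound.* Compare two starting values in $I$ at distance $g$, and mark the second trajectory with primes. Non-expansiveness gives $|y_k-y_k'|\le g$. Hence
$$b\big(|\sigma_{1,k}-\sigma_{1,k}'|+|\sigma_{2,k}-\sigma_{2,k}'|\big)\le\frac{|v_k-v_k'|+pg}{32L}.$$
Induction gives $|v_k-v_k'|\le kpg/(16L)\le pg$ for $k\le2L$. Summing over $k<2L$ shows that $P$ is Lipschitz with constant $p^2/4\le\nu N/4$.

*Fixed points.* Put $d_K=r^{-K}-1\ge\nu K$. At the right endpoint of $I$ we have $d_Ky\ge pL/16\ge P(y)$. The equation
$$d_Ky=P(y)$$
therefore has a solution $y(K)\in I$, and $0<y(K)\le4YN/K$. These solutions are distinct because the $d_K$ are distinct. Also $\xi(K)=y(K)+P(y(K))$. This proves item 1.

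Now let $N\le J<K\le2N$. Then $d_K\le3\nu N$ and $d_K-d_J\ge\nu(K-J)$. It follows that $\xi(K)\le5Y$, likewise $\xi(J)\le5Y$, and $y(J)\ge Y/24$. Subtracting the equations for $J$ and $K$ gives
$$\nu(K-J)\,y(J)\le(d_K+\nu N/4)\,|y(K)-y(J)|\le4\nu N\,|y(K)-y(J)|.$$
Finally, $|\xi(K)-\xi(J)|\ge\frac12|y(K)-y(J)|$ by the Lipschitz bound. This proves item 2. ∎

### B.3 Proof of Theorem 1

By (B.1), it suffices to treat normalized targets with $0<\inf\hat\ell_K\le\sup\hat\ell_K\le b/16$, for $K\ge2L$.

**Step 1: Fixed points with the required losses.** Take $U$ with $\nu=0$. Take $V$ with $N=2L$ and $\nu=1/(32L)$. On $\mathbb R^4$ define
$$G(z,a,v,y)=U(z,a)+\tfrac\lambda2\min\{a+2L,0\}^2+V(v,y).$$
This function is convex and $1/(4L)$-smooth. Give the machines the objectives $G\mp(z+v)$. They have minimizers $(\pm z_\star,0,\pm z_\star,0)$.

For small $\delta$, the point $(0,-2L-q/\lambda,0,0)$ minimizes $G$. The minimum is $G^\star=-2Lq-q^2/(2\lambda)$, which tends to zero with $\delta$. Also $V(0,y(K))\le8\nu Y^2$, which tends to zero with $\omega$. So for small $\delta$ and $\omega$, the equation
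$$q\,a(K)+V(0,y(K))-G^\star=\hat\ell_K$$
defines $a(K)\ge0$ for every $K$. Moreover $\delta a(K)\le2\hat\ell_K/b\le1/8$.

Put $x_K=(0,a(K),0,y(K))$. By Lemmas 2 and 3, the first machine keeps $a\ge-2L$ and returns to $a(K)$ and $y(K)$ after $K$ steps. The second machine is its mirror image in $(z,v)$. Thus $x_K$ is a fixed point with sub-optimality $\hat\ell_K$.

**Step 2: Removing all other fixed points.** Let $S$ consist of the three minimizers above, all the $x_K$, and both machines' local iterates from every $x_K$. This set is bounded. Following [15, 16], define
$$\pi_s(x)=G(s)+\langle\nabla G(s),x-s\rangle+\tfrac1{4L}\|x-s\|^2,$$
and let $\hat G$ be the largest convex function below every $\pi_s$ with $s\in S$.

Its conjugate is $\sup_s\pi_s^*$, which is $2L$-strongly convex. Hence $\hat G$ is $1/(2L)$-smooth. Since $G\le\hat G\le\pi_s$, the functions $G$ and $\hat G$ have the same values and gradients on $S$. So $x_K$ is also a fixed point for the objectives $\hat G\mp(z+v)$.

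Fix $K$, and let $g=\nabla G(x_K)=(0,q,0,\nu y(K))$. The gradients at all other points of $S$ are bounded away from $g$:

- At the other $x_J$, the numbers $y(J)$ differ from $y(K)>0$ and tend to zero.
- At later local iterates and at the machines' minimizers, $|\partial_zG|\ge\lambda$.
- At the minimizer of $G$, the gradient is zero.

Let $l$ be the tangent plane of $G$ at $x_K$. By (A.0), there is $\Gamma>0$ such that every $s\in S\setminus\{x_K\}$ satisfies
$$\min_x(\pi_s-l)(x)=G(s)-l(s)-L\|\nabla G(s)-g\|^2\ge L\|\nabla G(s)-g\|^2\ge\Gamma.\tag{B.2}$$
Equivalently, $\pi_s^*(g)\le\pi_{x_K}^*(g)-\Gamma$. Since $S$ is bounded, the functions $\pi_s^*$ are uniformly Lipschitz near $g$. Hence $\hat G^*=\pi_{x_K}^*$ near $g$, so $x_K$ is the only point where $\nabla\hat G=g$.

Let $x$ be any fixed point for this $K$. A round preserves its distance to $x_K$, and no step can increase that distance. Applying (A.1) to the first step gives $\nabla\hat G(x)=g$. Therefore $x=x_K$.

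**Step 3: Escape for $K\in\mathcal D$.** Add a fifth coordinate $u$. For $s\in S$ and integers $j\ge1$, put
$$\pi_{s,j}(x,u)=\pi_s(x)+\tfrac1{4L}(u-j)^2+\tfrac1j\,\mathbb 1\{s=x_K\text{ for some }K\in\mathcal D\}.$$
Let $F$ be the largest convex function below all of these. As in Step 2, it is $1/(2L)$-smooth. Our instance is $F\mp(z+v)$.

We have $F(x,u)\ge\hat G(x)$. The function $\inf_uF(x,u)$ is convex and lies below every $\pi_s$, so it equals $\hat G(x)$. Also, $F(x,\cdot)$ is convex and bounded above on the positive integers, so it is non-increasing.

If the indicator vanishes at $s$, then $F(s,1)=G(s)$ and $\nabla F(s,1)=(\nabla G(s),0)$. So the three minimizers persist at $u=1$, and the machines' minimizers are at distance $2\sqrt2z_\star\le23L$. For the same reason, $(x_K,1)$ is a fixed point whenever $K\notin\mathcal D$.

Now let $(x,u)$ be any fixed point for a given $K$. Local steps never decrease $u$, so $\partial_uF=0$ at every point where a gradient is taken. At those points $F$ touches $\hat G$, and their gradients agree. Step 2 then gives
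$$x=x_K,\qquad F(x_K,u)=G(x_K).\tag{B.3}$$
For $K\notin\mathcal D$, every fixed point therefore has sub-optimality $\hat\ell_K$.

For $K\in\mathcal D$, take an integer $n\ge1/\Gamma$. We claim that the affine function
$$l(x)+\frac1n-\frac u{n^2}-\frac L{n^4}$$
lies below every $\pi_{s,j}$. Indeed, $\frac1{4L}(u-j)^2+u/n^2+L/n^4\ge j/n^2$. The remaining amount $1/n-j/n^2$ is at most $\Gamma$ and at most $1/j$. So (B.2) covers $s\ne x_K$, and the indicator term covers $s=x_K$.

Taking $n$ large gives $F(x_K,u)>G(x_K)$ for every $u$. By (B.3), there is no fixed point. The two conclusions now follow from the fact about averaged maps in Section 2. ∎

### B.4 Proof of Theorem 2

**The instance.** Let $\nu=2\eta\mu$, $r=1-\nu$ and $\nu'=1/(16N)$. Then $\nu\le\nu'$ and $N\ge4L$. Take $U$ with this $\nu$ and $\delta=1$. Take $V$ with this $N$ and $\nu$, and with a numerical constant $\omega$ chosen below.

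The fifth coordinate $u$ serves as a clock that undoes the decay of $y$ during a round. Put
$$\alpha=\frac{\log(1-\nu)}{\log(1-\nu')}\le16\nu N\le1,\qquad\Xi(u,y)=y\,(1-u/L)^{-\alpha},\qquad\rho=\frac1{800}\min\Big\{b\omega,\frac Yn\Big\}.$$
By Lemma 3, the numbers $\xi(K_j)$ are at least $2\rho$ apart.

Fix a $C^\infty$ function $\chi$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For weights $|w_j|\le c_0\rho$, define
$$\psi(z,a,y,u)=-\nu\,\varphi'(z-m_{2L-1})\,\chi\Big(\frac{2u}L\Big)\,a\,\chi\Big(\frac a\rho\Big)\sum_{j=0}^nw_j\,\chi\Big(\frac{\Xi(u,y)-\xi(K_j)}\rho\Big),$$
with $\psi=0$ for $|u|\ge L/2$. The instance is
$$F=U(z,a)+V(v,y)+\tfrac{\nu'}2u^2+\psi(z,a,y,u)+\psi(-z,a,y,-u),\qquad F_{1,2}=F\mp(z+v+\nu'Lu).$$

**Regularity.** On the support of $\psi$ we have $|y|\le9Y$, so $\alpha|y|/L\le1$. The derivatives of $\Xi$ of orders one to three are therefore $O(1)$ there. At most one summand is non-zero at any point, and $\rho\le1$. The product rule gives
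$$\|\nabla^i\psi\|\le Cc_0\nu\rho^{2-i}\qquad(i=2,3),$$
for a numerical constant $C$ that does not depend on $\omega$.

Fix $c_0=\min\{1/4,1/(4C)\}$. The two copies of $\psi$ then change the Hessian by at most $\nu/2$. So $F$ is $\eta\mu$-strongly convex and $1/(2L)$-smooth. Since $n\le N$ and $\nu N\le1$, we have $\nu/\rho=O(1/L)$. The third derivatives are thus $O(1/L)$, which becomes $O(1/(\eta\zeta_\star))$ after rescaling.

Both copies of $\psi$ vanish near $|u|=L$. The machines' minimizers are therefore $(\pm z_\star,0,\pm z_\star,0,\pm L)$, at distance at most $23L$. By symmetry the minimizer of $F$ has $z=0$, where both copies also vanish. Hence $F^\star$ does not depend on the weights.

**The fixed points.** Let $K=K_j$. Start the first machine at $(0,a,0,y(K),0)$, with $a$ between $0$ and $w_j$. We follow its iterates by induction.

For $k<2L$, both copies of $\psi$ vanish near the iterate. Lemma 2 gives $a_{2L}=r^{2L}a$.

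For $2L\le k<K$, the clock reads $u_k=L(1-(1-\nu')^k)\le L/8$. Hence $\Xi(u_k,y_k)=r^{-k}y_k=\xi(K_j)$. Near the iterate, the first copy of $\psi$ is then linear in the second coordinate with slope $-\nu w_j$, and the mirrored copy vanishes. The other coordinates evolve as before, while
$$a_{k+1}=ra_k+\nu w_j.$$
This keeps $a_k$ between $0$ and $w_j$, which completes the induction.

We conclude that $a_K=r^Ka+(1-r^{K-2L})w_j$. The second machine is the mirror image in $(z,v,u)$. The unique fixed point is therefore $x_K=(0,a,0,y(K),0)$, with
$$a=\frac{1-r^{K-2L}}{1-r^K}\,w_j,\qquad F(x_K)=V(0,y(K))+qa+\tfrac\nu2a^2.$$
The fraction lies in $[1/2,1]$, because $K-2L\ge K/2$.

As $w_j$ ranges over $[-c_0\rho,c_0\rho]$, the quantity $qa+\frac\nu2a^2$ takes every value in $[-\mathsf A,\mathsf A]$, where
$$\mathsf A=\frac{bc_0\rho}8=\frac{b^2c_0\omega}{6400}\min\Big\{1,\frac L{n\sqrt{\nu N}}\Big\}.$$
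The other weights have no effect on $x_{K_j}$. By (B.1) and $\eta HL\ge1/2$, the rescaled value of $\mathsf A/2$ is at least $\Delta$ for a suitable $c_2$. This proves the main claim, with normalized reference values $V(0,y(K_j))-F^\star$.

Finally, fix $\omega=c_0/102400$. If $\eta\ge1/(2H)$, then $L=1$, and
$$0\le V(0,y(K))\le8b^2\omega^2/N\le\mathsf A/2.\tag{B.4}$$
So $F(x_{K_j})$ can take every value in $[-\mathsf A/2,\mathsf A/2]$, and $-F^\star$ serves as a common reference value. ∎

## Appendix C: Additional Details for Section 4

### C.1 Proof of Theorem 4

Normalize $\min F_m=0$. All sums over $K$ run from $N$ to $2N-1$.

**The bounds involving $\mu$.** Put $s=\eta\mu N$. The Cauchy–Schwarz inequality, Theorem 3 and Lemma 1 give
$$\Big(\sum_K\|x_{K+1}-x_K\|\Big)^2\le\frac{2\eta N\Psi_N}{1-e^{-2s}}\le\frac{\zeta_\star^2e^{-s/2}}{2(1-e^{-2s})}\le\frac{\zeta_\star^2}{2s}.$$
The last step uses $1-e^{-s}\ge se^{-s/2}$. For $J,K\ge1/(\eta H)$, convexity and the gradient bound in Lemma 1 give
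$$|\ell_K-\ell_J|\le\sqrt2H\zeta_\star\|x_K-x_J\|.\tag{C.1}$$
Hence $\mathcal V_N\le H\zeta_\star^2/\sqrt s$.

**The bound without $\mu$.** Let $g_{K,k}^m=\nabla F_m(T_m^kx_K)$, and define
$$E_K^2=\eta\sum_{k<K}\mathbb E_m\|g_{K,k}^m\|^2,\qquad\tilde E_K^2=\eta\sum_{k<K}\mathbb E_m\|g_{K+1,k}^m\|^2,\qquad\Lambda_K=\Psi_K+E_K^2.$$
Summing (A.3) along the local steps gives
$$0\le\Lambda_K-F(x_K)\le\eta\,\mathbb E_m\|g_{K,0}^m\|^2\le2\eta H^2\zeta_\star^2.\tag{C.2}$$
It remains to show that $\sum_K|\Lambda_{K+1}-\Lambda_K|\le4H\zeta_\star^2$. We write
$$\Lambda_{K+1}-\Lambda_K=(\Psi_{K+1}-\Psi_K)+(\tilde E_K^2-E_K^2)+\eta\,\mathbb E_m\|g_{K+1,K}^m\|^2$$
and bound the three contributions.

1. By Theorem 3, the first contributes at most $\Psi_N\le H\zeta_\star^2/4$.

2. The triangle inequality and (A.1) give $(\tilde E_K-E_K)^2\le H\mathcal E_K$. Therefore $\sum_K|\tilde E_K-E_K|\le\sqrt{2\eta HN\Psi_N}\le\zeta_\star\sqrt{H/2}$. By (C.2) and Lemma 1, both $E_K^2$ and $\tilde E_K^2$ are at most $3H\zeta_\star^2$. So the second contributes at most $\sqrt6H\zeta_\star^2$.

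3. By (A.3), $F_m(T_m^kx_{K+1})\ge\eta(K-k)\|g_{K+1,K}^m\|^2$ for $k<K$. Summing over $k$ and using Lemma 1 gives $\eta\,\mathbb E_m\|g_{K+1,K}^m\|^2\le\zeta_\star^2/(2\eta K^2)$. So the third contributes at most $H\zeta_\star^2/2$.

The total is less than $4H\zeta_\star^2$. ∎

### C.2 Proof of Corollary 1

Put $t=\eta HN\ge1$. Theorem 4 gives $\mathcal V_N\le H\zeta_\star^2\min\{6t,\sqrt{\kappa/t}\}$. Summing over $N=2^i\lceil1/(\eta H)\rceil$ gives two geometric series, with total $O(\kappa^{1/3}H\zeta_\star^2)$.

For the lower bound, apply Theorem 2 with $n=N$ and $e_j=\pm(-1)^j\Delta$. Since $|x+2\Delta|+|x-2\Delta|\ge4\Delta$ for all $x$, one of the two signs gives
$$\mathcal V_N\ge2N\Delta=2c_2H\zeta_\star^2\min\{\eta HN,(\eta\mu N)^{-1/2}\}.$$
This is the lower bound in Table 1. For $\kappa\ge512$, the choice $N=\lceil\kappa^{1/3}/(\eta H)\rceil$ is allowed and proves the corollary. ∎

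### C.3 Proof of Corollary 2

**Upper bound.** Trying every $K$ takes $N+1$ runs. For the other bound we use adaptive bisection in the manner of [20]. Put $\theta=\mu N\varepsilon^2\zeta_\star^2/4$, and run $N$ and $2N$. Whenever two neighboring tested values $J<K$ satisfy
$$K-J\ge2\quad\text{and}\quad(K-J)(\Psi_J-\Psi_K)>\theta,$$
run their rounded midpoint. The difference $\Psi_J-\Psi_K$ is observable from the two runs. At the end, return the tested value with the smallest loss.

Let $I$ be an untested value between final neighbors $J$ and $K$. Theorem 3 and the Cauchy–Schwarz inequality give
$$\|x_I-x_J\|^2\le\frac{2\eta\theta}{1-e^{-2\eta\mu N}}\le\frac{2\theta}{\mu N}.$$
By (C.1), $|\ell_I-\ell_J|\le\varepsilon H\zeta_\star^2$, so the output is accurate enough.

An interval split at depth $i$ has length at most $2^{1-i}N$. Since $\Psi$ is monotone, at most $\min\{2^i,\,2^{1-i}N\Psi_N/\theta\}$ intervals are split at that depth. Summing over $i$ and using Lemma 1 gives $O(\sqrt{\kappa/N}/\varepsilon)$ runs.

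**Lower bound.** Take $n=\min\{N,\lfloor c_2\sqrt{\kappa/N}/(2\varepsilon)\rfloor\}\ge1$, so that $\Delta\ge2\varepsilon H\zeta_\star^2$. We use the instances of Section B.4.

In the *null instance* all weights are zero. Its fixed points are $(0,0,0,y(K),0)$, and $F(x_K)\ge0$ for all $K\in[N,2N]$. In *instance $j$*, only $w_j$ is non-zero. By (B.4), we can choose it so that $F(x_{K_j})=-\mathsf A/2$.

The sets $I_j=\{K\in[N,2N]:|\xi(K)-\xi(K_j)|<\rho\}$ are disjoint. If $K\notin I_j$, then $\psi$ and its gradient vanish along the null trajectories for $K$. The run at $K$ is then identical in instance $j$ and in the null instance, and this $K$ is not an acceptable output for instance $j$.

Fix the randomness of a procedure that makes at most $R$ runs, and give it the null answers. Its runs and its output meet at most $R+1$ of the sets $I_j$. On every other instance $j$, it behaves identically and fails. Averaging over $j$ and over the randomness gives $(R+1)/(n+1)\ge2/3$, so $R\ge n/3$. ∎

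## References

1. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
2. K. K. Patel. *What Makes Local Updates Effective: The Role of Data Heterogeneity and Smoothness.* Ph.D. thesis, arXiv:2507.00195, 2025.
3. G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, P. Richtárik. From local SGD to local fixed-point methods for federated learning. ICML, 2020.
4. R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.
5. Z. Charles, J. Konečný. On the outsized importance of learning rates in local update methods. arXiv:2007.00878, 2020.
6. K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.
7. M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.
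8. Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. ALT, 2022.
9. P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. AISTATS, 2025.
10. B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. NeurIPS, 2020.
11. M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
12. K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
13. A. Greenbaum, V. Pták, Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 1996.
14. L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: Design your own generalization curve. NeurIPS, 2021.
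15. A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
16. D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
17. Y. Jiang, J. Konečný, K. Rush, S. Kannan. Improving federated learning personalization via model agnostic meta learning. arXiv:1909.12488, 2019.
18. J.-B. Baillon, R. Bruck, S. Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houston J. Math.*, 1978.
19. H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition. Springer, 2017.
20. M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.
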